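# Sharp regularization thresholds for nonparametric regression with needlet kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression and $l^q$ coefficient regularization with the needlet kernel are known to be rate optimal on the sphere up to a logarithmic factor, provided the regularization parameter is small enough and, for the $l^q$ schemes, the design has finite distortion. This paper determines the worst-case error of these estimators over arbitrary designs, up to constants, for every $0<q\le2$ and every value of the parameter. With $m$ samples and minimax rate $\varepsilon_m=m^{-2r/(2r+d)}$, the $l^q$ scheme attains $\varepsilon_m$ if and only if $\lambda\lesssim m^{q-1}\varepsilon_m^{\min\{1,q\}+q/2}$. The confidence is exponential and no logarithm is lost. For designs of finite distortion, we prove that the known range $\lambda\lesssim m^{q-1}\varepsilon_m$ is exact when $1<q\le2$, and we enlarge it by a power of $m$ when $q\le1$.

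## 1. Introduction

Regression problems with predictors on a sphere arise in geodesy, cosmology and computer graphics. The needlet kernel of Narcowich, Petrushev and Ward [15] suits such data because it is both band-limited and concentrated near the diagonal. Lin [11] proposed using it in kernel ridge regression (KRR) and in $l^q$ kernel regularization schemes ($l^q$-KRS). For smoothness $r>d/2$, he located the phase transition of the confidence between $m^{-2r/(2r+d)}$ and $(m/\log m)^{-2r/(2r+d)}$. At accuracy $\varepsilon$, his analysis requires $\lambda\lesssim\varepsilon$ for KRR. For $l^q$-KRS it requires $\lambda\le m^{q-1}\varepsilon$ and a design of finite distortion.

Coefficient regularization has been studied extensively since Wu and Zhou [21]. Upper bounds are given in [19] for $1\le q\le2$, in [12] for the Gaussian kernel, and in [17] for $q\le1$. Optimal rates for $q=2$ and a fixed kernel appear in [8]. For truncated least squares without a penalty, Mourtada, Vaškevičius and Zhivotovskiy [14] removed the logarithm from the expectation bound [9, Theorem 11.3]. These results exhibit parameters that work. To our knowledge, the point at which an $l^q$ scheme stops being optimal has not been determined. This matters because a penalty produces sparsity or stability only when its parameter is large.

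The aim of this paper is to find that point for the needlet kernel, together with the error beyond it. Our main result, Theorem 4.1, does so for arbitrary designs and all $0<q\le2$. Theorem 4.2 treats designs of finite distortion, and Theorem 3.1 treats KRR. All three hold for every $r>0$ and close the logarithmic gap in [11]. The main new ingredients are two lower-bound constructions. One uses clustered designs, and the other uses a design density that oscillates at the edge of the frequency band of the kernel.

Section 2 recalls the needlet kernel. Sections 3 and 4 state the results for KRR and $l^q$-KRS. Section 5 contains the proofs, and Section 6 discusses what remains open.

## 2. The needlet kernel

Let $d\ge2$, let $\sigma$ be the uniform probability measure on $\mathbf S^d$, and let $\|\cdot\|_p$ be the norm of $L^p(\sigma)$. Let $\mathbf H_k$ be the space of spherical harmonics of degree $k$, with dimension $D_k\asymp(k+1)^{d-1}$, and put $\Pi_n=\bigoplus_{k\le n}\mathbf H_k$. The associated Legendre polynomials satisfy $|P_k|\le P_k(1)=1$ and $P_k'(1)=k(k+d-1)/d$.

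Fix $\eta\in C^\infty[0,\infty)$ with $0\le\eta\le1$, $\eta=1$ on $[0,1]$ and $\eta=0$ on $[2,\infty)$. The needlet kernel is
$$K_n(x\cdot x')=\sum_{k\ge0}\eta(k/n)D_kP_k(x\cdot x').$$
We write $K_x(x')=K_n(x\cdot x')$ and $K_n*f(x)=\int K_xf\,d\sigma$. Note that $K_n(1)\asymp n^d$.

**Lemma 2.1** ([3, 15]). *For every integer $l\ge0$ and every $A>0$,*
$$|K_n^{(l)}(\cos\theta)|\le C_{l,A}\,n^{d+2l}(1+n\theta)^{-A},\qquad0\le\theta\le\pi.$$

It follows that
$$\int|K_x|^p\,d\sigma\le C_pn^{d(p-1)}\quad(p>0),\qquad\|g\|_\infty\le Cn^d\|g\|_1\quad(g\in\Pi_n).\tag{2.1}$$

The reproducing kernel Hilbert space $\mathcal H_K$ is the sum of those $\mathbf H_k$ with $\eta(k/n)>0$, where $\mathbf H_k$ carries the $L^2$ inner product divided by $\eta(k/n)$. Thus $\Pi_n\subset\mathcal H_K\subset\Pi_{2n}$, $N:=\dim\mathcal H_K\asymp n^d$, and
$$\|g\|_2\le\|g\|_K,\qquad\langle Q,g\rangle_K=\int Qg\,d\sigma\qquad(Q\in\Pi_n,\ g\in\mathcal H_K).\tag{2.2}$$

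## 3. Kernel ridge regression associated with the needlet kernel

Let $(x_i,y_i)_{i=1}^m$ be i.i.d. from a distribution $\rho$ on $\mathbf S^d\times[-1,1]$. Its marginal $\rho_X$ is the design, $f_\rho$ is the regression function, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. A different bound on $y$, or a different normalization of $\sigma$, only rescales $\lambda$ by a constant. We write $\pi_1$ for truncation to $[-1,1]$ and $\langle f,g\rangle_m=\frac1m\sum_if(x_i)g(x_i)$.

Fix $r>0$ and $L\ge1$. Let $\mathcal M$ be the class of all $\rho$ such that, for each $k\ge1$, some $Q_k\in\Pi_k$ satisfies
$$\|Q_k\|_\infty\le L,\qquad\|f_\rho-Q_k\|_\rho\le Lk^{-r}.\tag{3.1}$$
By Jackson's inequality, and for suitable $L$, this covers Hölder balls of order $r$ under any design. It also covers bounded members of the Sobolev ball $W_r$ when the design has bounded density. The results of [11] are stated for $W_r$, but their proofs use a Jackson estimate in the uniform norm. That estimate implies (3.1) and does not hold on all of $W_r$, so we assume (3.1) directly.

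For fixed $0<\kappa\le1/2$, let $\mathcal M_\kappa=\{\rho\in\mathcal M:\rho_X\ge\kappa\sigma\}$. This is the finite distortion condition of [11], namely $\|\cdot\|_2\le\kappa^{-1/2}\|\cdot\|_\rho$.

Throughout,
$$n\asymp m^{1/(2r+d)},\qquad\varepsilon_m=m^{-2r/(2r+d)}\asymp n^{-2r}\asymp N/m,$$
and $m\ge m_0$. The number $m_0$ and all constants may depend on $d,r,L,\eta,q,\kappa$ and on the constants in the choice of $n$. They never depend on $m$, $\lambda$, $\varepsilon$ or $\rho$.

For an estimator $\hat f$ and a class $\mathcal N$, consider the following two statements about a number $b\ge0$:
$$\sup_{\rho\in\mathcal N}\mathbf P^m\{\|\pi_1\hat f-f_\rho\|_\rho^2>\varepsilon\}\le e^{-C_1m\varepsilon}\quad\text{for all }\varepsilon\ge C_2\min\{1,\varepsilon_m+b\},\tag{U}$$
$$\sup_{\rho\in\mathcal N}\mathbf P^m\{\|\pi_1\hat f-f_\rho\|_\rho^2>\varepsilon\}\ge\tfrac12\quad\text{for all }\varepsilon\le C_3\min\{1,\varepsilon_m+b\}.\tag{L}$$
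If both hold, we say that $\hat f$ has its *transition at $\varepsilon_m+b$ on $\mathcal N$*. Its worst-case expected error is then of exact order $\min\{1,\varepsilon_m+b\}$. By Lemma 5.4, no estimator improves on the term $\varepsilon_m$ or on the order of the exponent in (U).

KRR is defined by
$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_K}\big\{\|f-y\|_m^2+\lambda\|f\|_K^2\big\}.$$
Here and below, any measurable choice of minimizer is allowed.

**Theorem 3.1.** *For every $\lambda\ge0$, the estimator $f_{\mathbf z,\lambda}$ has its transition at $\varepsilon_m+\lambda$ on $\mathcal M$, and at $\varepsilon_m+\lambda^2$ on $\mathcal M_\kappa$.*

So the two ends of the critical interval in [11, Theorem 3.1] can be taken of the same order, and the range $\lambda\lesssim\varepsilon_m$ cannot be enlarged for arbitrary designs. Under finite distortion the exact range is $\lambda\lesssim\varepsilon_m^{1/2}$. The term $\lambda^2$ is the analogue of the saturation effect known for fixed kernels [10].

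## 4. $l^q$ kernel regularization schemes associated with the needlet kernel

For $a\in\mathbf R^m$ put $g_a=\sum_ia_iK_{x_i}$ and $|a|_q^q=\sum_i|a_i|^q$. The $l^q$-KRS estimator is
$$f_{\mathbf z,\lambda,q}=g_{\hat a},\qquad\hat a\in\arg\min_{a\in\mathbf R^m}\big\{\|g_a-y\|_m^2+\lambda|a|_q^q\big\}.$$
Its error is governed by the effective parameter
$$\mu=\begin{cases}\lambda m^{1-q},&1\le q\le2,\\ \lambda n^{d(1-q)},&0<q\le1.\end{cases}$$

**Theorem 4.1.** *For every $0<q\le2$ and $\lambda\ge0$, the estimator $f_{\mathbf z,\lambda,q}$ has its transition at*
$$\varepsilon_m+\mu^{2/(2+q)}$$
*on $\mathcal M$.*

For the next theorem, let $\omega_n$ be $n^{-r}$ if $r<2$, $n^{-2}\log n$ if $r=2$, and $n^{-2}$ if $r>2$.

**Theorem 4.2.** *For every $\lambda\ge0$, the following hold for $f_{\mathbf z,\lambda,q}$ on $\mathcal M_\kappa$.*

1. *If $1<q\le2$, the transition is at $\varepsilon_m+\mu$.*
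2. *If $q=1$, then (U) holds with $b=\lambda^2+\lambda\omega_n$ and (L) holds with $b=\lambda^2$. In particular, for $r<2$ the transition is at $\varepsilon_m+\lambda^2$.*
3. *If $0<q<1$, then (U) holds with $b=\mu$ and (L) holds with $b=\mu^{2/(2-q)}$.*

Since $n^d\asymp m\varepsilon_m$, the rate $\varepsilon_m$ is attained for $\lambda\lesssim m^{q-1}\varepsilon_m^\gamma$, with $\gamma$ as in the table. A smaller $\gamma$ means a larger range. Entries without an asterisk are necessary as well as sufficient.

| | arbitrary design | finite distortion |
|---|---|---|
| $0<q<1$ | $3q/2$ | $q$ (*) |
| $q=1,\ r<2$ | $3/2$ | $1/2$ |
| $q=1,\ r=2$ | $3/2$ | any $\gamma>1/2$ (*) |
| $q=1,\ r>2$ | $3/2$ | $1-1/r$ (*) |
| $1<q\le2$ | $1+q/2$ | $1$ |

Theorem 4.1 of [11] corresponds to $\gamma=1$ in the last column, with a logarithmic loss in the rate. (The arXiv statement prints $m^{1-q}\varepsilon$, while its proof and discussion use $m^{q-1}\varepsilon$.) The table shows that this range is exact for $q>1$ and too small by a power of $m$ for $q\le1$. It also shows that this range stays rate optimal without the distortion assumption **if and only if $q\le2/3$**.

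## 5. Proofs

Sections 5.1 and 5.2 prove the assertions (U). Sections 5.3 and 5.4 prove the assertions (L).

### 5.1. Error decomposition

The first lemma replaces the covering number argument of [11]. Its proof combines Gaussian perturbation, as in the PAC-Bayesian analyses [1, 16], with the Cauchy–Binet averaging used in volume sampling [6].

**Lemma 5.1.** *For any design and any $t>0$, with probability at least $1-e^{-t}$,*
$$\int\min\{1,g^2\}\,d\rho_X\le16\|g\|_m^2+\frac{16(2N+t)}m\qquad\text{for all }g\in\mathcal H_K.$$

**Proof.** We may assume $m\ge8N$. Let $\Phi(x)\in\mathbf R^N$ list the values of a basis of $\mathcal H_K$. For $w\in\mathbf C^N$ put $g^w=w^T\Phi$ and $\phi(w)=\|\min\{1,|g^w|\}\|_\rho$. Then $\phi$ is subadditive and $\phi(2w)\ge\phi(w)$.

For $\tau>0$ and $I\subset\{1,\dots,m\}$, set
$$A_I=\tau\,\mathrm{Id}+\sum_{i\in I}\Phi(x_i)\Phi(x_i)^T,\qquad p_I(w)=\pi^{-N}\det A_I\;e^{-w^*A_Iw}.$$
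Each $p_I$ is a symmetric probability density on $\mathbf C^N$. We omit the index when $I$ is the full set.

By Cauchy–Binet, $\det A_I=\sum_{B\subset I,\,|B|\le N}c_B$, where $c_B\ge0$ does not depend on $I$. A uniformly random $I$ of size $\lfloor m/2\rfloor$ contains a given such $B$ with probability at least $4^{-N}$. Averaging over these $I$ gives
$$p(w)\le4^N\operatorname{avg}_I\ p_I(w)\exp\Big(-\sum_{i\notin I}|g^w(x_i)|^2\Big).$$
The last factor is independent of $p_I$. Its expectation is at most $e^{-m\phi(w)^2/4}$, because $e^{-s}\le1-\frac12\min\{1,s\}$ for $s\ge0$. Hence $Z_\tau=\int e^{m\phi^2/4}p\,dw$ satisfies $\mathbf EZ_\tau\le4^N$.

Translate the variable of integration by $v\in\mathbf R^N$ and apply Jensen's inequality:
$$\log Z_\tau\ge\frac m4\int\phi(v+w)^2p(w)\,dw-v^TAv\ge\frac m{16}\phi(v)^2-m\|g^v\|_m^2-\tau|v|^2.$$
The second step uses the symmetry of $p$ and $\phi(v)\le\phi(v+w)+\phi(v-w)$. By Fatou's lemma and Markov's inequality, $\liminf_jZ_{1/j}\le4^Ne^t$ with probability at least $1-e^{-t}$. This proves the lemma. ∎

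Let $N\le t\le m$, $\delta=t/m$ and $Q=Q_n$. Then $\|Q\|_K\le L$ and $n^{-2r}\le C\delta$.

Condition on the $x_i$, and let $\nu$ be the orthogonal projection of $(y_i-f_\rho(x_i))_i$ onto $\{(g(x_i))_i:g\in\mathcal H_K\}$. For a standard Gaussian vector $G$ in this space, Hoeffding's lemma gives
$$\mathbf Ee^{|\nu|^2/4}=\mathbf Ee^{\langle G,\nu\rangle/\sqrt2}\le\mathbf Ee^{|G|^2/4}\le2^{N/2}.$$
So $|\nu|^2\le6t$ with probability at least $1-e^{-t}$. By Bernstein's inequality, $\|f_\rho-Q\|_m^2\le C\delta$ with the same probability. On both events,
$$|\langle y-Q,g\rangle_m|\le C\sqrt\delta\,\|g\|_m\qquad(g\in\mathcal H_K).$$

Let $\hat f$ be either estimator, let $\hat\Lambda$ be the value of its penalty term, and put $u=\hat f-Q$. Compare $\hat f$ with any competitor $g$ having penalty $\Lambda$, and expand both squares around $Q$. This gives
$$\tfrac12\|u\|_m^2+\hat\Lambda\le2\|g-Q\|_m^2+\Lambda+C\delta.\tag{5.1}$$
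Since $|\pi_1\hat f-f_\rho|\le2\min\{1,|u|\}+|Q-f_\rho|$, Lemma 5.1 yields
$$\|\pi_1\hat f-f_\rho\|_\rho^2+\int\min\{1,u^2\}\,d\rho_X\le C(\|u\|_m^2+\delta).\tag{5.2}$$
Both inequalities hold with probability at least $1-3e^{-t}$.

To prove (U), it therefore suffices to show that
$$\|u\|_m^2\le C(\delta+b)\tag{5.3}$$
outside a further event of probability $2e^{-t}$. Indeed, the error never exceeds $4$. For $\varepsilon<4$ we take $t=cm\varepsilon$ with $c$ small, and then $C_2\ge4$ large.

### 5.2. Proofs of the upper bounds

Put $\|a\|_*=\sqrt m\,|a|_2$, so that $|a|_1\le\|a\|_*$. Part (a) of the next lemma is the known device of using a ridge solution as a stepping stone; see [12, 17, 19].

**Lemma 5.2.** *The following hold for any points $x_1,\dots,x_m$.*

*(a) For $f\in\mathcal H_K$ and $s>0$, there is $a$ with $\|f-g_a\|_m^2\le s\|f\|_K^2$ and $\|a\|_*^2\le\|f\|_K^2/s$.*

*(b) For every $a$ there is $a'$ with $g_{a'}=g_a$ and $\lambda|a'|_q^q\le C\mu\|a\|_*^q$.*

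**Proof.** (a) The minimum of $\|f-g\|_m^2+s\|g\|_K^2$ is at most $s\|f\|_K^2$. By the normal equation, the minimizer is $g=g_a$ with $a_i=(f-g)(x_i)/(ms)$. Both bounds follow.

(b) For $q\ge1$, take $a'=a$ and use Hölder's inequality. For $q<1$, apply Carathéodory's theorem to the convex hull of the $\pm K_{x_i}$. It gives $a'$ with $g_{a'}=g_a$, at most $N+1$ nonzero entries, and $|a'|_1\le|a|_1$. Then $|a'|_q^q\le(N+1)^{1-q}|a|_1^q$. ∎

**Arbitrary designs.** Take $s=\mu^{2/(2+q)}$, or let $s\to0$ if $\mu=0$. For $\|f\|_K\le L$ we obtain
$$\inf_a\big\{\|f-g_a\|_m^2+\lambda|a|_q^q\big\}\le C\mu^{2/(2+q)}.\tag{5.4}$$
With $f=Q$, (5.1) gives (5.3) for Theorem 4.1. For KRR, the competitor $g=Q$ gives (5.3) with $b=\lambda$.

Under finite distortion we use an approximate cubature formula. Like the exact formulas in [11, 13], it is obtained by duality.

**Proposition 5.3.** *Let $\rho\in\mathcal M_\kappa$. With probability at least $1-2e^{-t}$, there is $a$ such that*
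$$m|a_i|\le L/\kappa\ \text{ for all }i,\qquad|a|_1\le\|Q\|_1+C\sqrt\delta,\qquad\|Q-g_a\|_K\le C\sqrt\delta.$$

**Proof.** Let $w=d\sigma/d\rho_X\in[0,1/\kappa]$, and consider all $a$ with $m|a_i|\le w(x_i)|Q(x_i)|$. They satisfy the first bound. By Hoeffding's inequality, they all satisfy the second with probability at least $1-e^{-t}$.

Put $\chi_g=w|Qg|$. By convex duality and (2.2), the $\mathcal H_K$-distance from $Q$ to the set of these $g_a$ equals
$$\sup_{\|g\|_K\le1}\Big(\int Qg\,d\sigma-\frac1m\sum_i\chi_g(x_i)\Big)\le Z:=\sup_{\|g\|_K\le1}\frac1m\sum_i\big(\mathbf E\chi_g-\chi_g(x_i)\big).$$
Symmetrization and contraction, with independent random signs $s_i$, give
$$\mathbf EZ\le2\,\mathbf E\Big\|\frac1m\sum_is_iw(x_i)Q(x_i)K_{x_i}\Big\|_K\le2L\sqrt{\frac{K_n(1)}{\kappa m}}\le C\sqrt\delta.$$
We now use Bousquet's inequality [2, Theorem 12.5]. For centered summands bounded *above* by $B$ and of variance at most $v$, it gives $Z\le2\mathbf EZ+\sqrt{2vt/m}+CBt/m$ with probability at least $1-e^{-t}$. Since $\chi_g\ge0$, we may take $B=L$ and $v=L^2/\kappa$. ∎

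**KRR under finite distortion.** With $a$ as in Proposition 5.3,
$$|\langle Q,u\rangle_K|\le\Big|\sum_ia_iu(x_i)\Big|+\|Q-g_a\|_K\|u\|_K\le C\|u\|_m+C\sqrt\delta\,\|u\|_K.$$
Taking $g=Q$ in (5.1) gives $\frac12\|u\|_m^2+\lambda\|u\|_K^2\le C\delta+2\lambda|\langle Q,u\rangle_K|$. Hence $\|u\|_m^2\le C(\delta+\lambda^2+\lambda\delta)\le C(\delta+\lambda^2)$.

**$l^q$-KRS under finite distortion.** Apply Lemma 5.2(a) to $Q-g_a$ with $s=1$, and add the resulting coefficients to $a$. We obtain $a^\circ$ with
$$\|Q-g_{a^\circ}\|_m^2\le C\delta,\qquad\|a^\circ\|_*\le C,\qquad|a^\circ|_1\le\|Q\|_1+C\sqrt\delta.\tag{5.5}$$
Lemma 5.2(b) and (5.1) now give (5.3) with $b=\mu$, for every $0<q\le2$.

**The improvement for $q=1$.** By (5.1) and (5.5),
$$\tfrac12\|u\|_m^2\le C\delta+C\lambda\sqrt\delta+\lambda(\|Q\|_1-|\hat a|_1).\tag{5.6}$$
If $|\hat a|_1\ge\|Q\|_1$ we are done. Otherwise (2.1) gives $\|u\|_1\le C$.

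Let $\ell=\lfloor n/4\rfloor$, and let $H$ be $K_\ell^2$ normalized to have integral one over the sphere. Then $0\le H\le Cn^{-d}K_\ell^2$ and $\deg H\le n$. Thus $H*K_x(x')=H(x\cdot x')$, which implies $\|H*\hat f\|_1\le|\hat a|_1$. Since $|H*Q|\le L$, we get
$$\|Q\|_1-|\hat a|_1\le\|Q-H*Q\|_2+L\int\min\{1,|H*u|\}\,d\sigma.\tag{5.7}$$

By the Funk–Hecke formula, convolution with $H$ multiplies $\mathbf H_k$ by $\int H(x\cdot x')P_k(x\cdot x')\,d\sigma(x')$. This number differs from $1$ by at most $C(k/n)^2$, by Lemma 2.1 and $1-P_k(\cos\theta)\le k^2\theta^2/2$. Also $\|Q_{k'}-Q_k\|_2\le Ck^{-r}$ for $k'\ge k$. Telescoping $Q_n$ along the degrees $\min\{2^j,n\}$ gives
$$\|Q-H*Q\|_2\le Cn^{-2}\sum_{2^j\le n}2^{j(2-r)}\le C\omega_n.$$

Next, (2.1) implies $\|g\|_1^{1/2}\le Cn^{d/2}\int|g|^{1/2}d\sigma$ for $g\in\Pi_{3n}$. Applied to $g(x')=H(x\cdot x')u(x')$, this gives
$$|H*u|^{1/2}\le C\,|K_\ell|*|u|^{1/2}.$$
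Split $u=u_1+u_2$ with $u_1=u\mathbf 1_{\{|u|\le1\}}$. Convolution with $|K_\ell|$ is uniformly bounded on $L^1$ and $L^2$, and $\min\{1,(A+B)^2\}\le4A^2+2B$ for $A,B\ge0$. Therefore
$$\int\min\{1,|H*u|\}\,d\sigma\le C\|u_1\|_1+C\int|u_2|^{1/2}d\sigma\le C\|u_1\|_2+C\big(\sigma\{|u|>1\}\,\|u\|_1\big)^{1/2}.$$
By (5.2) and $\sigma\le\rho_X/\kappa$, this is at most $C(\|u\|_m+\sqrt\delta)$. Inserting both estimates into (5.7) and (5.6) gives (5.3) with $b=\lambda^2+\lambda\omega_n$. For $r<2$ we have $\lambda\omega_n\le C(\lambda^2+\varepsilon_m)$. All assertions (U) are proved. ∎

### 5.3. Proofs of the lower bounds for arbitrary designs

For a constant $R\ge4$, let $\xi_1,\dots,\xi_J$ be a maximal $R/n$-separated subset of $\mathbf S^d$, with geodesic distances $\theta_{ij}$. Volume comparison gives
$$J\asymp(n/R)^d,\qquad\sum_{i\ne j}(n\theta_{ij})^{-A}\le C_AR^{-A}\quad(A>d).\tag{5.8}$$
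Put $k(x,x')=K_n(x\cdot x')/K_n(1)$ and $\psi(s)=K_n(\cos(s/n))/K_n(1)$. The function $\psi$ is even, $\psi(0)=1$, and $|\psi^{(l)}|\le2^l$ by Bernstein's inequality for trigonometric polynomials. The formula for $P_k'(1)$ gives
$$-\psi''(0)=\frac{K_n'(1)}{n^2K_n(1)}\ge\beta>0,$$
where $\beta$ does not depend on $n$.

We first record the classical minimax bound; compare [7].

**Lemma 5.4.** *Every estimator satisfies (L) on $\mathcal M_\kappa$ with $b=0$. For $\varepsilon_m\le\varepsilon\le1/16$, the supremum in (L) is at least $e^{-Cm\varepsilon}$.*

**Proof.** Take $\rho_X=\sigma$ and $y\in\{-1,1\}$. For $s\in\{0,1\}^J$ let $f_s=cn^{-r}\sum_js_jk(\xi_j,\cdot)\in\Pi_{2n}$. Lemma 2.1 gives $\|f_s\|_\infty\le Ccn^{-r}$, so (3.1) holds for small $c$.

On the cap of radius $1/(2n)$ about $\xi_j$ we have $k(\xi_j,\cdot)\ge1/2$. For large $R$, the other kernels contribute at most $1/4$ there. So $\|f_s-f_{s'}\|_2^2\gtrsim c^2n^{-2r}$ whenever $s$ and $s'$ differ in at least $J/8$ places. The Kullback–Leibler divergences of the samples are $O(c^2J)$. The Varshamov–Gilbert bound and Fano's inequality [20, Chapter 2] give the first claim.

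For the second, use the constants $f_\rho=\pm2\sqrt\varepsilon$. Their divergence is $\mathrm{KL}\le Cm\varepsilon$, and every test between them has an error probability of at least $\frac14e^{-\mathrm{KL}}$. ∎

To prove (L) for a given $b$, it now suffices to assume $b\ge\varepsilon_m$ and to find one distribution under which the error is at least $c\min\{1,b\}$ with probability at least $1/2$. In all our examples $y$ is constant, so (3.1) is automatic.

Let $\gamma_j$ be a great circle with $\gamma_j(0)=\xi_j$, traversed at speed $1/n$. For $0<h\le1$, let $\rho_X$ be uniform on the $3J$ points
$$X_h=\{\gamma_j(s):1\le j\le J,\ s\in\{-h,0,h\}\}.$$
The next proposition shows that fitting a constant on these clusters forces large coefficients.

**Proposition 5.5.** *For each $0<p\le1$ there are constants $R$, $h_0$, $c$ and $c_0\le1/12$ with the following property. If $n\ge R$, $h\le h_0$, and $g=\sum_{x\in X_h}a_xK_x$ satisfies*
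$$\|g-\tfrac12\|_\rho\le h,\qquad\|\pi_1g-\tfrac12\|_\rho\le c_0h^2,$$
*then $\sum_x|a_x|^p\ge c\,n^{d(1-p)}h^{-2p}$.*

**Proof.** Define
$$\Delta_{j,0}f=f(\xi_j),\qquad\Delta_{j,1}f=\frac{f(\gamma_j(h))-f(\gamma_j(-h))}{2h},$$
$$\Delta_{j,2}f=\frac{f(\gamma_j(h))-2f(\xi_j)+f(\gamma_j(-h))}{h^2}.$$
Each $\Delta_{j,l}f$ is an average of $(f\circ\gamma_j)^{(l)}$ over $[-h,h]$. After a change of basis in each cluster, $g(x)=\sum_{j,l}z_{j,l}\Delta_{j,l}k(x,\cdot)$, where
$$z_{j,2}=\tfrac12h^2K_n(1)\big(a_{\gamma_j(h)}+a_{\gamma_j(-h)}\big).\tag{5.9}$$
Put $v_{j,l}=\Delta_{j,l}g$, and regard $z_l$ and $v_l$ as vectors indexed by $j$. Write $[v]=J^{-1}\sum_j|v_j|^p$, which is subadditive, and $S=[z_0]+[z_1]+[z_2]$. In this proof the constants $C$ do not depend on $R$.

*Interaction within a cluster.* We have $k(\gamma_j(s),\gamma_j(s'))=\psi(s-s')$. Apply $\Delta_{j,l}$ and $\Delta_{j,l'}$ to the two variables, and call the resulting symmetric matrix $(G_{ll'})$. Then $G_{00}=1$, $G_{01}=G_{12}=0$, $|G_{22}|\le16$, and
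$$G_{11}=\frac{1-\psi(2h)}{2h^2},\qquad-G_{02}=\frac{2(1-\psi(h))}{h^2}.$$
By Taylor's formula, these two numbers lie in $[\beta/2,4]$ if $h_0$ is small.

*Interaction between clusters.* Let $i\ne j$ and $|s|,|s'|\le1$. The distance $\theta$ between $\gamma_i(s)$ and $\gamma_j(s')$ is at least $\theta_{ij}/2$. The first derivatives of $n^2\gamma_i(s)\cdot\gamma_j(s')$ are bounded by $n\theta$, and its higher derivatives by $1$. By the chain rule and Lemma 2.1, all derivatives of $k(\gamma_i(s),\gamma_j(s'))$ of order at most four are $O((n\theta_{ij})^{-A})$, for every $A$.

Combining these facts with (5.8), we get
$$v_0=z_0+G_{02}z_2+e_0,\qquad v_1=G_{11}z_1+e_1,\qquad v_2=G_{02}z_0+G_{22}z_2+e_2,$$
where $[e_l]\le CS/R$.

The first hypothesis and Jensen's inequality give $[v_0]+[v_1]\le C$. For large $R$, the first two equations then yield $S\le C(1+[z_2])$. Eliminating $z_0$ from the third gives
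$$[v_2-G_{02}v_0]\le C[z_2]+C/R.\tag{5.10}$$

By the second hypothesis and Chebyshev's inequality, at most $J/3$ points have $|\pi_1g-\frac12|>3c_0h^2$. At least half of the clusters contain no such point. On each of these, $\pi_1g=g$, $v_{j,0}\ge1/4$ and $|v_{j,2}|\le12c_0$. For small $c_0$ it follows that
$$v_{j,2}-G_{02}v_{j,0}\ge\beta/8-12c_0\ge\beta/16.$$
So the left side of (5.10) is at least $\frac12(\beta/16)^p$. Fixing $R$ large gives $[z_2]\ge c$. By (5.9), $\sum_x|a_x|^p\ge cJ(h^2K_n(1))^{-p}$, as claimed. ∎

**Proof of (L) on $\mathcal M$ in Theorems 3.1 and 4.1.** Use the design above and $y\equiv1/2$. Take $p=\min\{q,1\}$ for $l^q$-KRS and $p=1$ for KRR. Since $m/J$ grows like a power of $m$, Chernoff's bound shows that, with probability at least $1/2$, every atom has empirical mass within a factor $2$ of its true mass. We work on this event.

Suppose that $\|\pi_1\hat f-\frac12\|_\rho\le c_0h^2$, and put $v=\frac12-\hat f$. The objective along the multiples of the minimizer is stationary at the multiple $1$, so $\langle v,\hat f\rangle_m\ge0$. Hence
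$$\|v\|_m^2\le\frac1m\sum_i(v-v^2)(x_i)\le\|\pi_1\hat f-\tfrac12\|_m.$$
The last step holds because $v-v^2>0$ forces $|\hat f|<1/2$. Thus $\|v\|_\rho^2\le2\sqrt2\,c_0h^2\le h^2$, and Proposition 5.5 applies. Merging coefficients at repeated sample points does not increase $|\cdot|_p^p$, so
$$|\hat a|_p^p\ge c\,n^{d(1-p)}h^{-2p}.\tag{5.11}$$

For $l^q$-KRS, (5.11) gives $\lambda|\hat a|_q^q\ge c\mu h^{-2q}$, using $|\hat a|_q^q\ge m^{1-q}|\hat a|_1^q$ when $q\ge1$. On the other hand, (5.4) with $f=1/2$ gives $\lambda|\hat a|_q^q\le C\mu^{2/(2+q)}$. These bounds are incompatible when
$$h^2=c_1\min\{1,\mu\}^{1/(2+q)}$$
and $c_1$ is small. For this $h$, the squared error must therefore exceed $c_0^2h^4\asymp\min\{1,\mu^{2/(2+q)}\}$.

For KRR, $\hat f=g_{\hat a}$ with $|\hat a|_1\le\lambda^{-1/2}$, by the proof of Lemma 5.2(a). This contradicts (5.11) when $h^2=c_1\min\{1,\lambda\}^{1/2}$. The squared error is then at least $c\min\{1,\lambda\}$. In particular, the proof of Theorem 4.1 is complete. ∎

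### 5.4. Proofs of the lower bounds under finite distortion

**The case $q\le1$.** Take $\rho_X=\sigma$ and $y\equiv F=c\min\{1,\mu\}^{1/(2-q)}$. Comparison with $a=0$ gives $\lambda|\hat a|_q^q\le F^2$. By (2.1),
$$\int|\hat f|^q\,d\sigma\le CF^2/\mu\le Cc^{2-q}F^q.$$
For small $c$, this forces $|\hat f|\le F/2$ on at least half of the sphere. The squared error is thus at least $F^2/8$, which proves (L) in parts 2 and 3 of Theorem 4.2.

In the remaining cases $y\equiv1/2$, and the design has a density with values in $[1/2,3/2]$. Then $\|g\|_\infty^2\le2N\|g\|_\rho^2$ on $\mathcal H_K$. Put $\zeta=1/\log m$. By the matrix Chernoff bound [5, Theorem 1],
$$|\langle g,g'\rangle_m-\langle g,g'\rangle_\rho|\le\zeta\|g\|_\rho\|g'\|_\rho\qquad(g,g'\in\mathcal H_K)\tag{5.12}$$
with probability at least $1-2Ne^{-c\zeta^2m/N}\ge1/2$. We work on this event.

**KRR.** Take $\rho_X=\sigma$. Put $f_0=1/(2+2\lambda)$ and $v=\hat f-f_0$, so that $\frac12-f_0=\lambda f_0$. Testing the normal equation against $v$ gives
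$$\|v\|_m^2+\lambda\|v\|_K^2=\lambda f_0\Big(\langle1,v\rangle_m-\int v\,d\sigma\Big).$$
By (5.12), $\|v\|_2\le2\zeta\lambda f_0$. Hence $\|\pi_1\hat f-\frac12\|_2\ge\lambda f_0/2\ge c\min\{1,\lambda\}$. This completes the proof of Theorem 3.1.

**The case $1<q\le2$.** Put $\bar\mu=\min\{1,\mu\}\ge\varepsilon_m$ and $\tau=s\sqrt{\bar\mu}$, where $s\in(0,1)$ is a small constant chosen below.

*Step 1: the design.* Let $t_0$ be the largest point with $\eta(t_0)=\tau$. Then $0\le\eta\le\tau$ on $[t_0,\infty)$. The Landau–Kolmogorov inequality on this half-line gives $|\eta'|\le C_j\tau^{1-1/j}$ there, for each $j\ge2$. Since $\tau\gtrsim n^{-r}$, a large $j$ yields $|\eta'|\le C\tau\sqrt n$. So, for $k=\lceil nt_0\rceil+2d$ and large $m$,
$$\tau/2\le\eta(l/n)\le\tau\qquad(|l-k|\le2d).\tag{5.13}$$

Let $\theta$ denote the distance to a fixed pole, and let $Z_l=\sqrt{D_l}\,P_l(\cos\theta)$ be the orthonormal zonal harmonics. By [18, Theorem 7.32.2],
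$$|Z_l|\le C\,\Gamma,\qquad\Gamma:=(\sin\theta)^{-(d-1)/2}\in L^2(\sigma).$$
Put $Y=c(\sin\theta)^{2d}Z_k$, with $c=c(d)$ chosen so that $|Y|\le1/2$. The bound by $\Gamma$ shows that half of the mass of $Z_k^2$ lies outside two fixed polar caps. Hence $\|Y\|_2^2\ge c_*>0$, where $c_*$ depends only on $d$.

Since $(\sin\theta)^{2d}$ is a polynomial of degree $2d$ in $\cos\theta$, we have $Y=\sum_{|l-k|\le2d}\hat Y_lZ_l$ with $|\hat Y_l|\le1$. In particular, $Y\in\mathcal H_K$ and $\int Y\,d\sigma=0$. We take $\rho_X=(1+Y)\sigma$.

*Step 2: a competitor.* Let $V\in\mathcal H_K$ satisfy $\langle V,g\rangle_m=\int g\,d\rho_X$ for all $g\in\mathcal H_K$. Testing with $g=V-1$ and using (5.12) gives $\|V-1\|_m\le2\zeta$. The coefficients $a_i=V(x_i)/(2m)$ produce $g_a=\frac12+\frac12K_n*Y$, and $\|g_a-\frac12\|_m\le\tau$ by (5.13).

Put $\alpha_i=m\hat a_i$ and $v=\frac12-\hat f$. Comparison with $a$ yields
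$$\|v\|_m^2+\frac\mu m\sum_i|\alpha_i|^q\le\mu\,(2^{-q}+s^2+C\zeta).\tag{5.14}$$
Together with the comparison with $0$, this also gives $\|v\|_2^2\le C\bar\mu$.

*Step 3: a small error forces almost equal coefficients.* Suppose that
$$e:=\|\pi_1\hat f-\tfrac12\|_2\le c'\sqrt{\bar\mu}.$$
The set $\Omega=\{|\hat f|>1\}$ has measure at most $4e^2$, so $\|v\|_1\le e+2e\|v\|_2\le Ce$. Consequently $\frac1m\sum_i\alpha_i=\int\hat f\,d\sigma\ge\frac12-Ce$.

Let $B(\alpha)=|\alpha|^q-2^{-q}-q2^{1-q}(\alpha-\frac12)$. By (5.14),
$$\frac1m\sum_iB(\alpha_i)\le s^2+C\zeta+Ce.$$
Strict convexity gives $|\alpha-\frac12|\le c_*/4+CB(\alpha)$ for all real $\alpha$. Fix $s$ small. For small $c'$ and large $m$, we obtain $\frac1m\sum_i|\alpha_i-\frac12|\le c_*/2$. Since $\int Y\,d\rho_X=\|Y\|_2^2$, (5.12) now gives
$$\sum_i\hat a_iY(x_i)\ge\tfrac12(c_*-\zeta)-\tfrac14c_*\ge\tfrac18c_*.\tag{5.15}$$

*Step 4: almost equal coefficients force a large error.* Let $W=\sum_{|l-k|\le2d}\eta(l/n)^{-1}\hat Y_lZ_l$. Then $K_n*W=Y$, $\int W\,d\sigma=0$, and $|W|\le C\Gamma/\tau$ by (5.13). The left side of (5.15) equals $\int\hat fW\,d\sigma=-\int vW\,d\sigma$. Therefore
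$$c\,s\sqrt{\bar\mu}\le\int|v|\,\Gamma\,d\sigma\le e\|\Gamma\|_2+\|v\|_2\|\Gamma\mathbf 1_\Omega\|_2\le C\sqrt{\bar\mu}\,\big(c'+\|\Gamma\mathbf 1_\Omega\|_2\big).$$
Here $\sigma(\Omega)\le4c'^2$, and $\Gamma$ is a fixed function in $L^2(\sigma)$. The inequality thus fails for a small enough constant $c'$. So $\|\pi_1\hat f-\frac12\|_\rho^2\ge e^2/2>c'^2\bar\mu/2$, which completes the proof of Theorem 4.2. ∎

## 6. Conclusion and discussion

For arbitrary designs, we have found the exact order of the worst-case error of KRR and of every $l^q$-KRS with $0<q\le2$, at every value of $\lambda$. All of these schemes reach the minimax rate when $\lambda$ is small, which confirms the main message of [11] without a logarithmic loss. They tolerate different amounts of regularization, however. Even after $\lambda$ is rescaled to $\mu$, the exponent $2/(2+q)$ depends on $q$. Under finite distortion and for $r<2$, the kernel lasso tolerates $\mu\asymp\varepsilon_m^{1/2}$, whereas the schemes with $1<q\le2$ tolerate only $\mu\asymp\varepsilon_m$.

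**Remark 6.1.** Under finite distortion, our bounds do not match in two cases: $0<q<1$, and $q=1$ with $r\ge2$. In both we enlarge the range of [11] by a power of $m$, but we do not determine its endpoint. Also, the lower bounds are worst-case statements, and the unfavourable designs depend on $m$ and $\lambda$. A fixed design may admit a larger parameter.
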